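# Denoising Autoencoders with Weight Decay near a Manifold: Sharp Dimension-Free Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the learning rate of a one-hidden-layer ReLU denoising autoencoder trained with weight decay. The clean data lie on a $d$-dimensional manifold of smoothness $\beta\ge2$ in $\mathbb R^D$. The noise is normal to the manifold, smaller than its reach, and otherwise arbitrary. Up to logarithms, the worst-case squared generalization error from $n$ samples is exactly $n^{-\min\{1,(\beta-1)/(d+1)\}}$. The upper bound does not depend on $D$. The lower bound holds for every value of the weight decay parameter once $D\gtrsim\log n$. On smooth manifolds, we deduce that chart autoencoders trained with weight decay have error $O(\log^3n/n)$ in every ambient dimension. We also show that both feature learning and the reach condition are necessary. At any positive noise level, kernel methods converge at best logarithmically in the worst case. At any noise level above the reach, the one-hidden-layer autoencoder can have constant error on problems that a nearest neighbor rule solves.

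## 1 Introduction

A common explanation for the success of neural networks in high dimensions is that data concentrate near a low-dimensional manifold. For data exactly on a manifold, deep networks attain approximation and regression rates governed by the intrinsic dimension (Shaham et al., 2018; Chen et al., 2022). Noise makes the problem harder, because the inputs then fill a full-dimensional tube. Cloninger and Klock (2021) constructed deep networks that keep the intrinsic approximation rate on such a tube.

Denoising autoencoders (Vincent et al., 2008) are trained to map the tube back to the manifold. Liu, Havrilla, Lai and Liao (2024) analyzed this task for the chart autoencoders of Schonsheck et al. (2019). For normal noise below the reach, they bounded the squared generalization error by
$$C(D^2\log^3D)\,n^{-2/(d+2)}\log^4n,$$
and they left the optimal dependence on $D$ open. Yan, Lai and Liao (2026) obtained the same statistical term for Gaussian noise and for unions of manifolds. Both works use networks whose depth grows with $n$ and whose number of nonzero weights is constrained.

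In practice, networks are dense and are regularized by weight decay, and the original denoising autoencoder has a single hidden layer. Such networks are known to adapt to *linear* low-dimensional structure (Bach, 2017). For general smooth targets, the known rates have $D$ in the exponent (Yang and Zhou, 2024). Zeno et al. (2023) described minimum-norm shallow denoisers for special finite configurations of clean points. These results do not say whether one hidden layer can learn the projection onto a curved manifold without the curse of dimensionality. We show that it can, and we find the exact exponent.

**Theorem (Informal).** *Let the clean data lie on a $d$-dimensional manifold with bounded derivatives up to order $\beta$, and let the noise be normal with magnitude at most $q$.*

1. *If $q$ is below the reach, a wide one-hidden-layer network trained with weight decay has squared generalization error $\widetilde O(n^{-\min\{1,(\beta-1)/(d+1)\}})$, uniformly in $D$.*
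2. *For every $q>0$, no choice of the weight decay parameter improves this exponent, and no kernel method has a polynomial rate.*
3. *If $q$ is above the reach, the error of the network can stay constant, with $D=O(\log^2n)$ and only $O(\log^2n)$ distinct clean points.*

The case $\beta=2$ amounts to a bound on the reach. Our rate is then $n^{-2/(2d+2)}$, which is the rate of Liu et al. with $d$ replaced by $2d$. Their deep estimator is therefore polynomially better than a shallow network with weight decay on this class. On smooth manifolds, one hidden layer already achieves the parametric rate up to logarithms.

Section 2 collects background. Section 3 states the results, Section 4 proves them, and Section 5 concludes. The lemmas are proved in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm. Unless subscripted otherwise, the constants $C,c>0$ depend only on the parameters $d,\beta,\Lambda,q$ introduced below. They never depend on $n$ or $D$. We assume $n\ge3$ and set $\nu=\log^3n/n$.

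## 2 Preliminary

### 2.1 Manifolds

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional submanifold without boundary. We choose the unit of length so that its reach is at least $1$. By Federer (1959, Theorem 4.18), this is equivalent to
$$\operatorname{dist}(v'-v,T_v\mathcal M)\le\tfrac12|v'-v|^2\qquad\text{for all }v,v'\in\mathcal M.\tag{1}$$

For $q<1$, each point $x$ of the tube $\mathcal M(q)=\{x:\operatorname{dist}(x,\mathcal M)\le q\}$ has a unique nearest point $p=\Pi(x)\in\mathcal M$. Since $x-p$ is normal at $p$, expanding the square and using (1) gives
$$(1-q)|v-p|^2\le|x-v|^2-|x-p|^2\le2|v-p|^2\qquad\text{for all }v\in\mathcal M.\tag{2}$$

We use the following standard consequences of the reach bound (Niyogi et al., 2008; Boissonnat et al., 2019).

- The second fundamental form has norm at most $1$.
- For $r\le1$, an $r$-separated subset of $\mathcal M$ has at most $C_d\operatorname{vol}(\mathcal M)r^{-d}$ points.
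- The orthogonal projection of $p-v$ onto $T_v\mathcal M\cong\mathbb R^d$ maps $\{p\in\mathcal M:|p-v|<1/4\}$ diffeomorphically onto a set containing $\{|t|<1/8\}$. Its inverse $\Gamma_v$ on this ball satisfies $|\xi|\le|\nabla\Gamma_v\,\xi|\le2|\xi|$, and its second derivatives are bounded by $2$.

**Definition 1.** For an integer $\beta\ge2$ and $\Lambda\ge2$, the class $\mathfrak M(\beta,\Lambda)$ consists of the manifolds above that lie in $\{|x|\le\Lambda\}$, have volume at most $\Lambda$, and satisfy $|\partial^\alpha\Gamma_v|\le\Lambda$ for all $v$ and all $2\le|\alpha|\le\beta$.

For $\beta=2$ the derivative condition is automatic. After rescaling, every compact smooth manifold belongs to $\mathfrak M(\beta,\Lambda)$ for each $\beta$ and a suitable $\Lambda$.

### 2.2 Neural networks

A one-hidden-layer network of width $N$ and its weight decay penalty are
$$f(x)=\sum_{j=1}^Nc_j\operatorname{ReLU}(a_j^\top x+b_j),\qquad\Omega(f)=\frac12\sum_{j=1}^N\big(|a_j|^2+b_j^2+|c_j|^2\big).\tag{3}$$
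The $c_j$ are vectors, and we identify a network with its parameters.

For a function $f$ on a bounded set $X$, the *variation norm* $\|f\|_X$ is the infimum of $\int|c|\,d\varrho$ over all representations
$$f(x)=\int c\operatorname{ReLU}(a^\top x+b)\,d\varrho(a,b,c),\qquad x\in X,$$
where $\varrho$ is a positive measure supported on $|(a,b)|\le1$. Every network satisfies $\|f\|_X\le\Omega(f)$. The next lemma collects known facts (Barron, 1993; Bach, 2017; Ongie et al., 2020).

**Lemma 1.**

*(a) Let $f:X\to\mathbb R^k$ have finite variation norm, let $x_1,\dots,x_n\in X$, and let $N>nk$. Some network of width $N$ agrees with $f$ at these points and has $\Omega\le\|f\|_X$.*

*(b) For each $G\in C_c^\infty(\mathbb R^m)$ there is $C_G$ such that $\|G(A\,\cdot+e)\|_X\le C_G(1+\|A\|_{\rm op}+|e|)$ for every affine map $x\mapsto Ax+e$, in every input dimension.*

*(c) If $X\subset\{|x|\le R\}$, then $\|\cos(\xi^\top\cdot+\varphi)\|_X\le C_R(1+|\xi|^2)$.*

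## 3 Main results

### 3.1 Problem setup

**Setting 1.** Let $\mathcal M\in\mathfrak M(\beta,\Lambda)$ and $q\in[0,1)$. The training pairs $(x_i,v_i)$, $i\le n$, are independent copies of a pair $(x,v)$ with $v\in\mathcal M$ and $x\in\mathcal M(q)$. Set $\sigma^2=\mathbb E|\Pi(x)-v|^2$.

The case $\sigma=0$ is the normal noise model of Liu et al. We make no assumption on the density of $v$, and the noise need not be centered or isotropic. The setting also allows tangential noise. If the normal part of $x-v$ is bounded by $q$ and its tangential part has second moment $\sigma_T^2$, then $\sigma\le\sigma_T/(1-q)$, because $\Pi$ is $(1-q)^{-1}$-Lipschitz on $\mathcal M(q)$ (Federer, 1959, Theorem 4.8).

Write
$$\mathcal R(f)=\mathbb E_{(x,v)}|f(x)-v|^2,\qquad\mathcal R_n(f)=\frac1n\sum_{i=1}^n|f(x_i)-v_i|^2.$$
We train networks (3) from $\mathbb R^D$ to $\mathbb R^D$, of any width $N>nD$, by minimizing
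$$\mathcal R_n(f)+\mu\,\Omega(f),\qquad\mu>0.\tag{4}$$
We also consider a version with no tuning parameter:
$$\mathcal R_n(f)+\nu\,\Omega(f)^2.\tag{5}$$

### 3.2 Dimension-free upper bounds

Define
$$r_n=\begin{cases}\nu^{(\beta-1)/(d+1)},&2\le\beta\le d+1,\\ \nu\log^2n,&\beta=d+2,\\ \nu,&\beta\ge d+3.\end{cases}$$

**Theorem 1.** *In Setting 1, a global minimizer $\widehat f$ of (5) satisfies*
$$\mathbb E\,\mathcal R(\widehat f)\le C(r_n+\sigma^2).$$
*If $\sigma=0$, the same bound holds for a global minimizer of (4) with $\mu=\sqrt{\nu r_n}$.*

Theorem 1 has three features.

(i) **No ambient dimension.** Neither the rate nor the constant depends on $D$, although both the input and the output are $D$-dimensional.

(ii) **No size constraint.** The network may be arbitrarily wide, and no sparsity is imposed.

(iii) **Adaptivity.** The objective (5) uses no knowledge of $d$, $\beta$, $q$ or $\sigma$.

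The same method applies to autoencoders with a bottleneck.

**Corollary 1.** *Consider Setting 1 with $\sigma=0$ and $\beta\ge d+3$. There is a number of charts $C_{\mathcal M}\le C$ for which the following holds. Let $m\ge C_{\mathcal M}(d+1)$. Let $\mathscr E:\mathbb R^D\to\mathbb R^m$ and $\mathscr D:\mathbb R^m\to\mathbb R^D$ range over networks (3) of fixed widths greater than $nm$ and $nD$, respectively. A global minimizer of*
$$\mathcal R_n(\mathscr D\circ\mathscr E)+\nu\big(\Omega(\mathscr E)+\Omega(\mathscr D)\big)$$
*satisfies $\mathbb E\,\mathcal R(\widehat{\mathscr D}\circ\widehat{\mathscr E})\le C\log^3n/n$.*

For a smooth manifold, this replaces the order $D^2n^{-2/(d+2)}$ of Liu et al. by $n^{-1}$, up to logarithms. Our constant involves derivatives of $\mathcal M$ up to order $d+3$, which theirs does not.

The proof of Theorem 1 has three steps.

**Step 1: An integral formula for the projection.** In a chart, $\Pi(x)$ is determined by $d$ equations $F(t,x)=0$ in $d$ unknowns $t$. As in the Kac–Rice formula, we evaluate a function at the solution by integrating it against $\delta(F(t,x))\det\nabla_tF(t,x)$.

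**Step 2: Bounding the weights.** The map $F$ and all of its $t$-derivatives are affine in $x$. After smoothing the delta function, the integrand at each $t$ is therefore a fixed smooth function of boundedly many affine forms in $x$. Lemma 1(b) bounds its variation norm independently of $D$.

**Step 3: Bounding the estimation error.** We apply a fast-rate inequality for scalar networks to Gaussian projections of the output. Averaging over the projections removes the output dimension.

### 3.3 A matching lower bound

In Theorems 2–4, $\Lambda$ is at least a constant depending on $d$ and $\beta$, and $n$ is sufficiently large in terms of $d,\beta,\Lambda,q$.

**Theorem 2.** *Let $0<q<1$, $2\le\beta\le d+1$ and $D\ge C\log n$. There is an instance of Setting 1, with $v$ uniform on $\mathcal M$ and symmetric normal noise, for which the following holds with probability at least $1-1/n$. For every width $N>nD$, every minimizer $\widehat f$ of (5), or of (4) with any $\mu>0$, satisfies*
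$$\mathcal R(\widehat f)\ge c\,(n\log^4n)^{-\frac{\beta-1}{d+1}}.$$

For every $\beta$ and $q>0$, no method has worst-case error $o(1/n)$ (Remark 1). Theorem 1 is thus sharp up to logarithms for all $\beta$.

Take $\beta=2$ and $D\asymp\log n$. On the instance of Theorem 2, the bound of Liu et al. is $\widetilde O(n^{-2/(d+2)})$. This is polynomially smaller than our lower bound for every $d\ge1$. The doubling of $d$ comes from curvature: it couples $d$ tangent directions to $d$ normal directions, so a latent coordinate on the tube can have a Hessian of rank $2d$.

The proof follows the template of Parkinson et al. (2024), who compare the norm needed to interpolate with the norm needed to approximate. Their separation is exponential in the input dimension. Here we need both norms up to logarithmic factors in order to identify the exponent.

Theorem 2 concerns weight decay and is not a minimax bound. For example, by (2), the clean training sample nearest to $x$ has squared error at most $\frac2{1-q}\min_i|v_i-v|^2$ under normal noise.

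### 3.4 Fixed features, and noise beyond the reach

A *fixed-feature method* outputs $\widehat f=f_0+\sum_{i=1}^nc_iA_i$. The map $f_0$ and the real functions $A_i$ may depend only on $x_1,\dots,x_n$ and on independent randomness. The vectors $c_i$ may depend on all the data. This covers ridge regression and gradient descent with any scalar kernel, including random feature kernels and neural tangent kernels.

**Theorem 3.** *Let $0<q<1$ and $D\ge C\log n$. For every fixed-feature method there is an instance of Setting 1 with $\sigma=0$ on which*
$$\mathbb E\,\mathcal R(\widehat f)\ge c\,(\log n)^{-2(\beta-1)}.$$

Training the hidden layer is therefore essential in Theorem 1. The proof reduces the problem to the usual dimension argument for parities (see Hsu, 2021). Ghorbani et al. (2020) found a related loss for kernels when noise is added to a linear subspace.

**Theorem 4.** *Let $q>1$ and $D\ge C\log^2n$. There are $\mathcal M\in\mathfrak M(\beta,\Lambda)$ and a law of $(x,v)$ with the following properties.*

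*(a) The point $v$ is the unique nearest point of $\mathcal M$ to $x$, and $|x-v|\le q$.*

*(b) The rule that returns the clean training sample nearest to $x$ has expected error at most $C\log^2n/n$.*

*(c) For every sample and every width $N>nD$, every minimizer of (4) or (5) has $\mathcal R(\widehat f)\ge1/100$.*

The proof uses a rank bound from communication complexity. Bounds of this kind were applied to ReLU networks by Mukherjee and Basu (2017).

| Reference | Method | Regime | Squared error |
|---|---|---|---|
| Liu et al. (2024) | Sparse deep chart autoencoder | $q<1$ | $\lesssim D^2n^{-2/(d+2)}$ |
| Theorems 1, 2 | One hidden layer, weight decay | $0<q<1$ | $\asymp n^{-\min\{1,(\beta-1)/(d+1)\}}$ |
| Corollary 1 | Chart autoencoder, weight decay | $q<1$, $\beta\ge d+3$ | $\lesssim n^{-1}$ |
| Theorem 3 | Fixed features | $q>0$ | no polynomial rate |
| Theorem 4 | One hidden layer, weight decay | $q>1$ | constant |

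Table 1: Worst-case error under normal noise, with the reach normalized to $1$ and logarithms omitted.

## 4 Proof of main results

### 4.1 Proof of Theorem 1

Throughout this subsection, $X=\mathcal M(q)$.

**• Approximating the projection.** The main ingredient is the following lemma, proved in Appendix A.2.

**Lemma 2.** *There is a constant $r\in(0,1/8)$ with the following property. Let $v\in\mathcal M$, and let $g\in C_c^\infty(\{|t|<r\};\mathbb R^k)$ satisfy $|\partial^\alpha g|\le1$ for $|\alpha|\le\beta-1$. For $x\in X$, put $\widetilde g(x)=g(t)$ if $\Pi(x)=\Gamma_v(t)$ with $|t|<r$, and $\widetilde g(x)=0$ otherwise. Then there are functions $g_h$, $h=1,\frac12,\frac14,\dots$, with*
$$\sup_X|g_h-\widetilde g|\le Ch^{\beta-1},\qquad\|g_1\|_X\le C,\qquad\|g_h-g_{2h}\|_X\le Ch^{\beta-d-2}\quad(h\le\tfrac12).$$
*The constants do not depend on $k$.*

Let $p_1,\dots,p_{C_{\mathcal M}}$ be a maximal $r/4$-separated subset of $\mathcal M$, so that $C_{\mathcal M}\le C$. Write $\Gamma_j=\Gamma_{p_j}$. Take a fixed smooth radial bump that equals $1$ up to radius $r/4$ and vanishes beyond radius $r/2$. Center it at each $p_j$ and divide by the sum. This gives a partition of unity $\{\rho_j\}$ on $\mathcal M$.

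The functions $g^{(j)}=(\rho_j\circ\Gamma_j)\,\Gamma_j$ are supported in $\{|t|\le r/2\}$ and have derivatives bounded by $C$ up to order $\beta$. They satisfy $\Pi=\sum_j\widetilde g^{(j)}$. Apply Lemma 2 to each of them with $h\asymp\nu^{1/(2d+2)}$ and add the results. We obtain $f^*$ with
$$\sup_X|f^*-\Pi|\le Ch^{\beta-1},\qquad\|f^*\|_X\le C\sum_{0\le l\le\log_2(1/h)}2^{l(d+2-\beta)}.$$
In each of the three ranges of $\beta$, this gives
$$\sup_X|f^*-\Pi|^2+\nu\|f^*\|_X^2\le Cr_n.\tag{6}$$

**• Bounding the training objective.** By Lemma 1(a), some network of width $N$ agrees with $f^*$ on the sample and has $\Omega\le\|f^*\|_X$. A minimizer of (5) therefore satisfies
$$\mathcal R_n(\widehat f)+\nu\,\Omega(\widehat f)^2\le Z:=\mathcal R_n(f^*)+Cr_n.\tag{7}$$
For (4) with $\sigma=0$ and $\mu=\sqrt{\nu r_n}$, the same comparison gives $\mathcal R_n(\widehat f)+\mu\,\Omega(\widehat f)\le Cr_n$. This again implies (7). By (6), $Z\le C$ always, and $\mathbb EZ\le C(r_n+\sigma^2)$.

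**• Passing to the population.** Let $\mathcal A=\{\operatorname{ReLU}\circ\,\psi:\ \psi:X\to\mathbb R,\ \|\psi\|_X\le1\}$. This class contains every single neuron with $|(a,b)|\le1$.

**Lemma 3.** *With probability at least $1-n^{-2}$, every function $f=\int c\,\phi\,d\varrho$, with $c\in\mathbb R^D$ and $\phi\in\mathcal A$, satisfies*
$$\mathbb E_x|f(x)|^2\le\frac2n\sum_{i=1}^n|f(x_i)|^2+C\nu\Big(\int|c|\,d\varrho\Big)^2.$$

On the event of Lemma 3, applied to $\widehat f-f^*$,
$$\mathbb E_x|\widehat f-f^*|^2\le4\mathcal R_n(\widehat f)+4\mathcal R_n(f^*)+C\nu\big(\Omega(\widehat f)+\|f^*\|_X\big)^2\le CZ.$$
Off this event, (7) gives $\sup_X|\widehat f|^2\le C/\nu$. The contribution to the expected error is then at most $Cn^{-2}/\nu\le C/n$. Finally, $\mathcal R(\widehat f)\le2\mathbb E_x|\widehat f-f^*|^2+2\mathcal R(f^*)$ and $\mathcal R(f^*)\le C(r_n+\sigma^2)$. ∎

### 4.2 Proof of Corollary 1

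We use a smooth version of the oracle charts of Liu et al. Fix $\zeta\in C_c^\infty(\{|t|<r\})$ equal to $1$ on $\{|t|\le r/2\}$. Fix $\zeta_0\in C_c^\infty(\mathbb R)$ with $\zeta_0(w)=w$ on $[0,1]$.

Let the $j$th block of the encoder $\mathscr E^*$ be $\widetilde g$, where $g(t)=(\rho_j(\Gamma_j(t)),\,t\zeta(t))$ and the chart is $\Gamma_j$. Since $\beta\ge d+3$, the increments in Lemma 2 are summable, so $\|\mathscr E^*\|_X\le C$. Define
$$\mathscr D^*\big((w_j,t_j)_j\big)=\sum_j\zeta_0(w_j)\,\zeta(t_j)\,\Gamma_j(t_j).$$
At $\mathscr E^*(x)$ the $j$th summand equals $\rho_j(\Pi(x))\Pi(x)$. Hence $\mathscr D^*\circ\mathscr E^*=\Pi$.

Each summand $G$ has $H^\beta(\mathbb R^{d+1};\mathbb R^D)$ norm at most $C$. Since $\beta-2>(d+1)/2$, Cauchy–Schwarz and Plancherel give $\int(1+|\xi|^2)|\widehat G(\xi)|\,d\xi\le C$. Lemma 1(c) then gives $\|\mathscr D^*\|_{\mathscr E^*(X)}\le C$.

Apply Lemma 1(a) to $\mathscr E^*$ at the points $x_i$ and to $\mathscr D^*$ at the points $\mathscr E^*(x_i)$. This produces a competitor with zero training loss and penalty at most $C\nu$. A minimizer therefore has $\mathcal R_n\le C\nu$ and $\Omega(\widehat{\mathscr E})+\Omega(\widehat{\mathscr D})\le C$.

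For any encoder, $\|a^\top\mathscr E+b\|_X\le|a|\,\|\mathscr E\|_X+|b|$. Thus $\widehat{\mathscr D}\circ\widehat{\mathscr E}-\mathscr D^*\circ\mathscr E^*$ has the form in Lemma 3 with $\int|c|\,d\varrho\le C$. Its mean square is at most $C\nu$ on the event of that lemma, and at most $C$ always. ∎

### 4.3 Proof of Theorem 2

**• A rippled torus.** For an integer $\lambda\ge1$ and a small real $\eta$, let $\mathcal M_{\eta,\lambda}\subset\mathbb C^d\times\mathbb R=\mathbb R^{2d+1}$ be the image of
$$\Theta(\theta)=\big(2e^{i\theta_1},\dots,2e^{i\theta_d},H(\theta)\big),\qquad H(\theta)=\eta\lambda^{-\beta}\sin\big(\lambda\textstyle\sum_j\theta_j\big).$$
It contains the point $v_0=(z_0,0)$, where $z_0=(2,\dots,2)$.

Write points of $\mathbb R^{2d+1}$ as $(z,u)$ with $z_j=|z_j|e^{i\phi_j}$. Set
$$\varepsilon=\eta\lambda^{1-\beta},\qquad\Phi(z)=\textstyle\sum_j\phi_j,\qquad P(z)=(2e^{i\phi_1},\dots,2e^{i\phi_d},0).$$
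A subscript $\star$ denotes the coordinate $\operatorname{Im}z_1$ of a vector.

**Lemma 4.** *For small $|\eta|$ and all $\lambda$, we have $\mathcal M_{\eta,\lambda}\in\mathfrak M(\beta,\Lambda)$. On its tube of radius $1/2$, $|\Pi(z,u)-P(z)|\le C|\varepsilon|$ and*
$$\Pi_\star(z,u)=2\sin\phi_1+\varepsilon\Big(\frac{u\cos\phi_1}{|z_1|}\cos(\lambda\Phi(z))+O(|\eta|)\Big).\tag{8}$$

The next lemma gives a test function that detects the ripple but is nearly orthogonal to every neuron. Let $B=\{z\in\mathbb R^{2d}:|z-z_0|<q/8\}$.

**Lemma 5.** *There are constants $\eta,c_1>0$ such that, for all large $\lambda$, some function $\Psi$ on $B$ with $|\Psi|\le C$ satisfies*
$$\int_B\Pi_\star(z,u)\Psi(z)\,dz\ge c_1\varepsilon\qquad\text{for }u\in[q/8,q/4],$$
$$\Big|\int_B\operatorname{ReLU}(a^\top z+b)\Psi(z)\,dz\Big|\le C|a|\lambda^{-d-1}\qquad\text{for all }a,b.$$

Fix this $\eta$ and let $m=\lceil24\log n\rceil$. Draw $v$ uniformly from $\mathcal M_{\eta,\lambda}$. Draw $w$ uniformly from the ball of radius $q/2$ in the normal space at $v$ inside $\mathbb R^{2d+1}$. Let $\omega$ be independent and uniform on $\{\pm1\}^m$, and set
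$$x=\Big(v+w,\ \frac{q}{2\sqrt m}\,\omega\Big).$$
Pad $v$ and $x$ with zeros to dimension $D$. The noise is normal, symmetric, and bounded by $q$.

The map $(v,w)\mapsto v+w$ has Jacobian at most $2^d$. Hence $v+w$ has density at least $c$ on the tube of radius $q/2$ in $\mathbb R^{2d+1}$. This tube contains $B\times[q/8,q/4]$.

**• Bounding the weights of a minimizer.** Compare a minimizer of (4) or (5) with an interpolating network from Lemma 1(a). This gives
$$\Omega(\widehat f)\le\|f\|_X\qquad\text{whenever }f(x_i)=v_i\text{ for all }i,\tag{9}$$
where $X$ is the support of $x$. We use the following bound, a variant of the $\sqrt n$ memorization bound of Bubeck et al. (2020).

**Lemma 6.** *Let $X\subset\{|x|\le R\}\subset\mathbb R^{D'}$, and let $x_1,\dots,x_n\in X$ be $\delta$-separated, with $\delta\le1$. For any vectors $y_i$ with $|y_i|\le1$, some $f$ satisfies $f(x_i)=y_i$ and $\|f\|_X\le C_R\sqrt n\,D'\delta^{-2}\log(2n)$.*

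By Hoeffding's inequality, two independent sign vectors differ in fewer than $m/4$ places with probability at most $e^{-m/8}\le n^{-3}$. So with probability at least $1-1/n$, the inputs are $q/2$-separated. We work on this event.

On $X$, the map $P$ agrees with a fixed smooth compactly supported function of $z$. Thus $\|P\|_X\le C$ by Lemma 1(b). The residuals $v_i-P(z_i)$ have norm at most $C\varepsilon$, and we interpolate them by Lemma 6 with $D'=2d+1+m$. By (9),
$$\Omega(\widehat f)\le C\big(1+\varepsilon\sqrt n\log^2n\big).\tag{10}$$

**• Combining the two bounds.** Fix $u\in[q/8,q/4]$ and $\omega$, and regard $\widehat f_\star$ as a function of $z$. Lemma 5 and (10) give
$$\Big|\int_B\widehat f_\star\Psi\,dz\Big|\le C\lambda^{-d-1}\big(1+\varepsilon\sqrt n\log^2n\big).$$
Take $\lambda=\lceil(C_2\sqrt n\log^2n)^{1/(d+1)}\rceil$ with $C_2$ a large constant. Since $\beta\le d+1$, we have $\lambda^{-d-1}=o(\varepsilon)$. The right side is therefore at most $c_1\varepsilon/2$ for large $n$.

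It follows that $\int_B(\Pi_\star-\widehat f_\star)\Psi\,dz\ge c_1\varepsilon/2$. By Cauchy–Schwarz, $\int_B|\Pi_\star-\widehat f_\star|^2dz\ge c\varepsilon^2$. Integrating over $u$ and $\omega$ gives
$$\mathcal R(\widehat f)\ge c\varepsilon^2\ge c\,(n\log^4n)^{-(\beta-1)/(d+1)}.\qquad∎$$

**Remark 1.** The manifolds $\mathcal M_{\pm\eta,1}$ both contain $v_0$. By (8), their projections of $x_0=(z_0,q/4)$ are a constant distance apart. Let $x=x_0$ with probability $1/n$, and $x=v_0$ otherwise. With probability at least $1/4$, the sample misses $x_0$ and is the same for both manifolds. Every method thus has expected error at least $c/n$ on one of them.

### 4.4 Proof of Theorem 3

Let $m$ be the smallest multiple of $8$ with $\binom m{m/2}\ge2n$, so that $m\asymp\log n$. Set
$$\lambda=\lceil9m/q\rceil,\qquad s=\pi\sqrt{m/2}\,/\lambda.$$
Then $s\sqrt m\le q/4$. Group the coordinate $\operatorname{Im}z_1$ with $m-1$ new coordinates into a block $\mathbb R^m$. Let $x=x_0+s\omega$, where $x_0=(z_0,q/4)$ and $\omega$ is uniform on the sign vectors of this block.

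For $S\subset\{1,\dots,m\}$ with $|S|=m/2$, put $e_S=\mathbf 1_S/\sqrt{m/2}$. Let $O_S$ be an orthogonal map of the block that takes the unit vector of $\operatorname{Im}z_1$ to $e_S$. Let $\Pi_S^\pm$ be the projection onto $O_S\mathcal M_{\pm\eta,\lambda}$, where $\eta>0$ is small.

All these manifolds contain $v_0$, and $|x-v_0|\le q/2$. So $v=\Pi_S^\pm(x)$ defines instances of Setting 1 with $\sigma=0$. They all have the same input distribution.

The point $O_S^{-1}x$ has $z=(2+it,2,\dots,2)$ and $u=q/4$, where $t=s\,e_S^\top\omega$. Since $4$ divides $|S|$,
$$\cos(\lambda t/2)=\cos\Big(\frac\pi2\sum_{j\in S}\omega_j\Big)=\prod_{j\in S}\omega_j=:\chi_S(\omega).$$
At this point $\Phi=\arctan(t/2)=t/2+O(|t|^3)$ and $\cos\phi_1/|z_1|=\frac12+O(t^2)$. Also $\mathbb Et^6\le15s^6\le15m^{-3}$. Subtracting (8) for the two signs of $\eta$ gives
$$\Big\|e_S^\top(\Pi_S^+-\Pi_S^-)-\frac{q\varepsilon}4\chi_S\Big\|_{L^2}\le C\varepsilon\,(\eta+m^{-1/2}).$$

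Run the method on all the instances with the same inputs and the same randomness. Then $e_S^\top(\widehat f_S^+-\widehat f_S^-)$ lies in $V=\operatorname{span}(A_1,\dots,A_n)$, which does not depend on $S$. Therefore
$$\sum_\pm\|\widehat f_S^\pm-\Pi_S^\pm\|_{L^2}\ge\varepsilon\Big(\frac q4\operatorname{dist}(\chi_S,V)-C(\eta+m^{-1/2})\Big).$$

The $\chi_S$ are orthonormal. By Bessel's inequality, the average of $\operatorname{dist}^2(\chi_S,V)$ over $S$ is at least $1-n/\binom m{m/2}\ge\frac12$. These distances are at most $1$, so some fixed $S$ has $\mathbb E\operatorname{dist}(\chi_S,V)\ge\frac12$.

For small $\eta$ and large $n$, Jensen's inequality now shows that one of the two signs has $\mathbb E\,\mathcal R(\widehat f)\ge c\varepsilon^2$. Since $\lambda\asymp\log n$, this is the claim. ∎

### 4.5 Proof of Theorem 4

We may assume $q\le2$. Put $R=(1+q)/2$ and $k=\lceil C_3\log^2n\rceil$, with $C_3$ a large constant.

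**• Constructing the instance.** Fix a unit vector $e\in\mathbb R^{d+1}$. Choose distinct points $\xi_0,\dots,\xi_k$ of the unit sphere $\mathbb S^d$ with $\xi_0=-e$ and $e^\top\xi_j\ge0.99$ for $j\ge1$. Choose smooth functions $\psi_j:\mathbb S^d\to[0,1]$ with disjoint supports, such that $\psi_j=1$ exactly at $\xi_j$. Let
$$\mathcal M=\{(R\xi,\eta\psi_0(\xi),\dots,\eta\psi_k(\xi)):\xi\in\mathbb S^d\}.$$

Let $v,v'\in\mathcal M$ correspond to $\xi,\xi'$. Taylor's formula gives $\operatorname{dist}(v'-v,T_v\mathcal M)\le(R/2+C_k\eta)|\xi'-\xi|^2$, while $|v'-v|\ge R|\xi'-\xi|$. Since $R>1$, (1) holds when $\eta>0$ is small in terms of $k$ and $q$. For small $\eta$, the parametrization is also $C^\beta$-close to that of the round sphere. As in Lemma 4, this gives $\mathcal M\in\mathfrak M(\beta,\Lambda)$.

For $y,y'\in\{0,1\}^k$, define $x_{yy'}=(0,\kappa u)$, where
$$\kappa=\frac{q-1}{16\sqrt{k+1}},\qquad u_0=\frac52,\qquad u_j=1+y_j+y_j'+\frac j{4k}\quad(1\le j\le k).$$
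Let $X$ be the set of these points. It is $\kappa$-separated and lies in the ball of radius $(q-1)/4$. Take $\eta<\kappa$. Then every point of $X$ is within distance $q$ of $\mathcal M$.

The squared distance from $x_{yy'}$ to the point of $\mathcal M$ with parameter $\xi$ is
$$R^2+\kappa^2|u|^2+\sum_j\big(\eta^2\psi_j(\xi)^2-2\kappa\eta u_j\psi_j(\xi)\big).$$
Each summand is strictly decreasing in $\psi_j\in[0,1]$, and the $u_j$ are distinct. So the unique minimizer is $\xi_{j^*}$, where $j^*=\arg\max_ju_j$. This proves (a) for every distribution on $X$.

The label takes at most $k+1$ values. The nearest clean sample is correct whenever the label has appeared in training. This fails with probability at most $(k+1)\max_pp(1-p)^n\le(k+1)/n$, which proves (b).

**• Bounding the norm from below.** Let $F(x)$ be the $e$-coordinate of the label of $x$, divided by $R$. We have $j^*=0$ exactly when $y$ and $y'$ have disjoint supports. Hence the matrix $[F(x_{yy'})]$ is entrywise within $0.01$ of the $\pm1$ set-disjointness matrix.

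We use the theorem of Razborov (2003), also proved by Sherstov (2011): *every real matrix entrywise within $1/3$ of the $\pm1$ disjointness matrix on $k$ bits has rank $2^{\Omega(\sqrt k)}$.*

Suppose that a scalar function $f$ has $\|f\|_X\le T$, with $T\ge1$, and $\sup_X|f-F|\le0.1$. As in Lemma 1(a), $f/T$ is a convex combination of signed neurons with $|(a,b)|\le1$. By Hoeffding's inequality and a union bound over at most $4^k$ points, $T$ times an average of at most $CT^2k$ such neurons is within $0.1$ of $f$ on $X$.

The argument of each neuron has the form $\alpha(y)+\alpha'(y')$ with $|\alpha|\le1$. Round $\alpha$ to a multiple of $0.1/T$. This changes the approximation by at most $0.1$. Each rounded neuron is a matrix with at most $CT$ distinct rows.

We have found a matrix of rank at most $CT^3k$ within $0.31$ of the disjointness matrix. This is impossible for $T=2^{c\sqrt k}$, with $c$ small and $k$ large.

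**• Choosing the distribution.** For this $T$, the set $\mathcal K=\{f\in\mathbb R^X:\|f\|_X\le T\}$ is compact and convex. Each of its elements differs from $F$ by more than $0.1$ somewhere. The quantity $\mathbb E_\gamma(f-F)^2$ is convex in $f$ and linear in the distribution $\gamma$. By the minimax theorem, a single $\gamma$ on $X$ satisfies $\mathbb E_\gamma(f-F)^2\ge1/100$ for all $f\in\mathcal K$.

Draw $x$ from $\gamma$, and apply Lemma 6 to the distinct training inputs. By (9),
$$\Omega(\widehat f)\le C\sqrt n\,k^2\log n\le T$$
when $C_3$ and $n$ are large. The $e$-coordinate of $\widehat f/R$ thus belongs to $\mathcal K$, which proves (c). ∎

## 5 Conclusion

Under normal noise below the reach, a one-hidden-layer denoising autoencoder with weight decay learns at the rate $n^{-\min\{1,(\beta-1)/(d+1)\}}$, up to logarithms and independently of the ambient dimension. The exponent is exact. A polynomial rate requires trained features, and the guarantee fails as soon as the noise may exceed the reach.

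As in the earlier theory, our network results concern global minimizers. We have not analyzed gradient descent or optimized the dependence of the constants on $d$, $\Lambda$ and $q$. The exact rate for deep networks trained with weight decay remains open.

## Appendix A. Proof of lemmas

### A.1 Proof of Lemma 1

(a) The vectors $(c\operatorname{ReLU}(a^\top x_i+b))_{i\le n}$, with $|c|\le1$ and $|(a,b)|\le1$, form a compact subset of $\mathbb R^{nk}$. Its convex hull is compact. So $(f(x_i))_i$ lies in $T$ times this hull, where $T=\|f\|_X$.

By Carathéodory's theorem, a convex combination of $nk+1$ terms suffices. Let its weights be $w_j$. Multiplying both $c_j$ and $(a_j,b_j)$ by $\sqrt{Tw_j}$ gives a network with the required values and $\Omega\le T$.

(b) We may assume that $m$ is odd and at least $3$, by multiplying $G$ by a bump in extra variables that are then set to zero. The Radon inversion formula reads
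$$G(z)=\int_{\mathbb S^{m-1}}\phi_\xi(\xi^\top z)\,d\xi,\qquad\phi_\xi(b)=c_m\,\partial_b^{m-1}\int_{\xi^\top z=b}G.$$
The functions $\phi_\xi$ are smooth and compactly supported, uniformly in $\xi$. Thus $\phi_\xi(s)=\int\phi_\xi''(b)\operatorname{ReLU}(s-b)\,db$ for every $s\in\mathbb R$. Substitute $z=Ax+e$ and normalize the inner weights.

(c) Let $\phi(s)=\cos(|\xi|s+\varphi)$. For $|s|\le R$,
$$\phi(s)=\phi(-R)\operatorname{ReLU}(1)+\phi'(-R)\operatorname{ReLU}(s+R)+\int_{-R}^R\phi''(b)\operatorname{ReLU}(s-b)\,db.$$
Put $s=\xi^\top x/|\xi|$. The case $\xi=0$ is a constant. ∎

### A.2 Proof of Lemma 2

Write $\Gamma=\Gamma_v$ and $p=\Pi(x)$, and define
$$F(t,x)=\nabla\Gamma(t)^\top(\Gamma(t)-x),\qquad J(t,x)=\nabla_tF(t,x).$$
For $|\alpha|\le\beta-1$, the map $x\mapsto\partial_t^\alpha F(t,x)$ is affine. Its linear and constant parts have norm at most $C$.

**Step 1: Inverting $F$.** Let $R\le1/8$, and suppose that $x\in X$ and $|p-v|<R$. Then $p=\Gamma(t_x)$ with $|t_x|<R$, and $F(t_x,x)=0$. For $|t|<R$ it follows that $|F(t,x)|\le CR$ and $|\Gamma(t)-x|\le q+4R$. We have
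$$\xi^\top J\xi=|\nabla\Gamma\,\xi|^2+\langle\partial_\xi^2\Gamma,\ \Gamma-x\rangle.$$

Split $\Gamma(t)-x$ into its normal and tangential parts at $\Gamma(t)$. The normal part pairs with the second fundamental form, so it contributes at least $-(q+4R)|\nabla\Gamma\,\xi|^2$. The tangential part has norm at most $|F|$, because $\nabla\Gamma$ does not contract. It contributes at least $-CR|\xi|^2$.

Fix $R$ so small that $J\succeq\frac{1-q}2I$ on $\{|t|<R\}$. Then $F(\cdot,x)$ is a diffeomorphism of this ball onto an open set. Its inverse has derivatives bounded by $C$ up to order $\beta-1$.

Set $r=R\sqrt{1-q}/8$. Let $g^x=g\circ F(\cdot,x)^{-1}$, extended by zero. Then $g^x\in C_c^\infty(\mathbb R^d;\mathbb R^k)$, its derivatives up to order $\beta-1$ are bounded by $C$, and $g^x(0)=\widetilde g(x)$.

**Step 2: A cutoff built from affine forms.** Let $\{p_j\}$ be a maximal $r/4$-separated subset of $\mathcal M$. It has at most $C$ points. The functions
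$$\ell_j(x)=|x-v|^2-|x-p_j|^2$$
are affine, with coefficients of norm at most $C$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,8]$ and to $0$ on $[9,\infty)$. Put $\chi(x)=\prod_j\chi_0(\ell_j(x)/r^2)$.

If $\widetilde g(x)\ne0$, then $|p-v|\le2r$. By (2), $\ell_j(x)\le8r^2$ for all $j$, so $\chi(x)=1$.

If $|p-v|\ge R$, choose $p_j$ within $r/4$ of $p$. By (2), $\ell_j(x)\ge64r^2-r^2/8$, so $\chi(x)=0$.

Thus $\chi\widetilde g=\widetilde g$, and Step 1 applies wherever $\chi\ne0$ on $X$.

**Step 3: Smoothing.** Choose $\varphi\in C_c^\infty(\mathbb R)$ with integral $1$ and with vanishing moments of orders $1,\dots,\beta-2$. Let $K=\varphi^{\otimes d}$ and $K_h=h^{-d}K(\cdot/h)$. Define
$$g_h(x)=\chi(x)\int g^x(s)K_h(s)\,ds,$$
with the value $0$ where $\chi=0$. Taylor's formula gives $|g_h-\widetilde g|\le Ch^{\beta-1}$ on $X$.

The function $\varphi-\frac12\varphi(\cdot/2)$ has vanishing moments of orders $0,\dots,\beta-2$. It is therefore the $(\beta-1)$th derivative of a function in $C_c^\infty(\mathbb R)$. Changing one tensor factor at a time gives
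$$K-K_2=\sum_{i=1}^d\partial_i^{\beta-1}L_i,\qquad L_i\in C_c^\infty(\mathbb R^d).$$
Integrate by parts $\beta-1$ times and substitute $s=F(t,x)$. This yields
$$g_h(x)-g_{2h}(x)=(-1)^{\beta-1}h^{\beta-1-d}\sum_i\int_{|t|<r}\chi(x)\,(\partial_i^{\beta-1}g^x)(F)\,L_i(F/h)\det J\,dt.\tag{11}$$

**Step 4: Bounding the variation norm.** Let $y(t,x)$ list the values $\ell_j(x)$ and the entries of $\partial_t^\alpha F(t,x)$ for $1\le|\alpha|\le\beta-1$. This vector has at most $C$ entries. It is affine in $x$, with coefficients of norm at most $C$.

By the chain rule,
$$(\partial_i^{\beta-1}g^x)(F)\det J=\sum_{|\alpha|\le\beta-1}Q_{i\alpha}(y)\,\partial^\alpha g(t).$$
Here the $Q_{i\alpha}$ are universal rational functions whose denominators are powers of $\det J$.

When $\chi(x)\ne0$, the vector $y$ lies in the fixed compact set $\{|y|\le C,\ \det J\ge(\frac{1-q}2)^d\}$. Multiply $Q_{i\alpha}$ by a smooth cutoff that equals $1$ on this set and has compact support in $\{\det J>0\}$. The factor $\chi(x)$ is itself a smooth function of $y$. Hence, for all $x\in X$, (11) becomes
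$$g_h(x)-g_{2h}(x)=h^{\beta-1-d}\sum_\alpha\int_{|t|<r}G_\alpha\Big(\frac{F(t,x)}h,\ y(t,x)\Big)\,\partial^\alpha g(t)\,dt.$$
The scalar functions $G_\alpha\in C_c^\infty$ depend only on $d,\beta,\Lambda,q$ and on the bounded number of points $p_j$.

For each $t$, the argument of $G_\alpha$ is affine in $x$, with coefficients of norm at most $C/h$. Insert the representation from Lemma 1(b) and use $|\partial^\alpha g|\le1$. This gives $\|g_h-g_{2h}\|_X\le Ch^{\beta-d-2}$.

Finally, $g_1(x)=\int\chi(x)K(F)\det J\;g(t)\,dt$. The same argument gives $\|g_1\|_X\le C$. ∎

### A.3 Proof of Lemma 3

Let $\mathcal H$ be a class of real functions bounded by $A$, and let $\mathfrak R_n$ be its worst-case Rademacher complexity on $n$ points. Apply Theorem 1 of Srebro, Sridharan and Tewari (2010) with the squared loss and zero labels, followed by the arithmetic-geometric mean inequality. With probability at least $1-\delta$, every $\psi\in\mathcal H$ satisfies
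$$\mathbb E\psi^2\le\frac2n\sum_i\psi(x_i)^2+C\Big(\mathfrak R_n^2\log^3n+\frac{A^2\log(1/\delta)}n\Big).$$

Affine functions with $|(a,b)|\le1$ are bounded by $\Lambda+2$ on $X$ and have Rademacher complexity at most $(\Lambda+2)/\sqrt n$. Composition with ReLU at most doubles the complexity, by the contraction principle. Taking closed symmetric convex hulls preserves it. So the closed symmetric convex hull $\mathcal H$ of $\mathcal A$ has $A\le C$ and $\mathfrak R_n\le C/\sqrt n$. Taking $\delta=n^{-2}$ and rescaling proves the lemma for scalar outputs.

On this same event, let $f=\int c\,\phi\,d\varrho$ be vector valued. Apply the scalar inequality to $\xi^\top f$, and average over $\xi\sim N(0,I_D)$. We have $\mathbb E_\xi(\xi^\top f(x))^2=|f(x)|^2$. By Minkowski's inequality,
$$\mathbb E_\xi\Big(\int|\xi^\top c|\,d\varrho\Big)^2\le\Big(\int|c|\,d\varrho\Big)^2.$$
This proves the lemma. ∎

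### A.4 Proof of Lemma 4

All derivatives of $H$ up to order $\beta$ are bounded by $|\eta|$.

Let $v=\Theta(\theta)$ and $v'=\Theta(\theta+\Delta)$ with $\Delta\in[-\pi,\pi]^d$, and let $z,z'$ be their components in $\mathbb C^d$. Subtract from $v'-v$ the tangent vector $\sum_j\sin\Delta_j\,\partial_j\Theta(\theta)$. The $j$th complex coordinate of the remainder has modulus
$$2(1-\cos\Delta_j)=|z_j'-z_j|^2/4.$$
Its last coordinate is at most $C|\eta||\Delta|^2\le C|\eta||z'-z|^2$ in absolute value. So (1) holds for small $|\eta|$.

The chart $\Gamma_v$ is $\Theta$ composed with a local inverse of the tangential projection of $\Theta-v$. On the chart, the Jacobian of this projected map has singular values at least $1$, by Section 2.1 and $|\nabla\Theta\,\xi|\ge2|\xi|$. The chain rule therefore bounds the derivatives of $\Gamma_v$ up to order $\beta$, uniformly in $\lambda$. The volume and the radius are also bounded. Hence $\mathcal M_{\eta,\lambda}\in\mathfrak M(\beta,\Lambda)$.

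Now let $\Pi(z,u)=\Theta(\theta)$ be within $1/2$ of $(z,u)$. Then $|z_j|\ge3/2$ and $|u-H(\theta)|\le1/2$, and we may take $|\theta_j-\phi_j|<\pi/2$. Stationarity of the squared distance gives
$$2|z_j|\sin(\theta_j-\phi_j)=(u-H(\theta))\,\varepsilon\cos\big(\lambda\textstyle\sum_l\theta_l\big).$$
Thus $|\theta_j-\phi_j|\le|\varepsilon|$. Together with $|H|\le|\varepsilon|$, this proves the first estimate.

Since $\beta\ge2$, we have $\lambda|\varepsilon|\le|\eta|$. The stationarity equation then gives
$$\theta_1-\phi_1=\varepsilon\Big(\frac u{2|z_1|}\cos(\lambda\Phi)+O(|\eta|)\Big).$$
Expanding $2\sin\theta_1$ around $\phi_1$ proves (8). ∎

### A.5 Proof of Lemma 5

Fix a nonnegative, nonzero $\psi\in C_c^\infty(B)$. Put $W=\psi\cos(\lambda\Phi)$ and
$$\Psi=-\lambda^{-2}\Delta W=\psi|\nabla\Phi|^2\cos(\lambda\Phi)+O(1/\lambda).$$

The gradient of $\Phi$ does not vanish on $B$. By repeated integration by parts, the integral of $\Psi$ against $2\sin\phi_1$ is therefore $O(\lambda^{-\beta})$. For the same reason, $\cos^2(\lambda\Phi)$ converges weakly to $1/2$. By (8),
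$$\int_B\Pi_\star\Psi\,dz=\varepsilon\Big(\frac u2\int_B\psi|\nabla\Phi|^2\frac{\cos\phi_1}{|z_1|}\,dz+O(\eta)+o(1)\Big)$$
as $\lambda\to\infty$, uniformly in $u\in[q/8,q/4]$. The integral on the right is positive. Choosing $\eta$ small proves the first claim.

The Hessian of $\arg z_j$ has determinant $-|z_j|^{-4}$. So the Hessian of $\Phi$ is nondegenerate on $B\subset\mathbb R^{2d}$. The Fourier transform of a smooth compactly supported density on a hypersurface of $\mathbb R^{2d+1}$ with nonzero Gaussian curvature is $O(|\cdot|^{-d})$ (Stein, 1993, Chapter VIII, §3). Applied to the graph of $\Phi$, this gives
$$|\widehat W(\xi)|\le C\lambda^{-d}\qquad\text{for all }\xi.$$
For $|\xi|\ge C\lambda$, integration by parts gives $|\widehat W(\xi)|\le C|\xi|^{-d-2}$.

By the Fourier slice theorem, the integral of $W$ over any hyperplane with unit normal $e$ is thus at most
$$C\int_{\mathbb R}|\widehat W(se)|\,ds\le C\lambda^{1-d}$$
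in absolute value. For $a\ne0$, the Laplacian of $\operatorname{ReLU}(a^\top z+b)$ is $|a|$ times surface measure on $\{a^\top z+b=0\}$. For $a=0$ it vanishes. Moving the Laplacian in $\Psi$ onto the neuron proves the second claim. ∎

### A.6 Proof of Lemma 6

Let $\xi\sim N(0,s^2I_{D'})$ with $s^2=2\delta^{-2}\log(2n)$. The matrix
$$K_{jl}=\mathbb E\,e^{i\xi^\top(x_j-x_l)}=e^{-s^2|x_j-x_l|^2/2}$$
has unit diagonal and off-diagonal entries at most $1/(2n)$. Hence $K\succeq I/2$.

Let $Y$ be the matrix with rows $y_j$, and let $\alpha_j$ be the rows of $K^{-1}Y$. Define
$$c(\xi)=\sum_j\alpha_je^{-i\xi^\top x_j},\qquad f(x)=\operatorname{Re}\,\mathbb E\big[c(\xi)e^{i\xi^\top x}\big].$$
Then $f(x_j)=y_j$ for all $j$, and $\mathbb E|c(\xi)|^2=\operatorname{tr}(Y^\top K^{-1}Y)\le2n$. By Lemma 1(c) and Cauchy–Schwarz,
$$\|f\|_X\le C_R\,\mathbb E\big[|c(\xi)|(1+|\xi|^2)\big]\le C_R\sqrt n\,D's^2.\qquad∎$$
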